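\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[title]{appendix}
\newtheorem{theorem}{Theorem}

\title{A short proof of the correlator asymptotics in isotropic free-fermion spin chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the large-$n$ asymptotics of the ground state correlators $\langle\sigma^x_i\sigma^x_{i+n}\rangle_g$, $\langle\sigma^y_i\sigma^y_{i+n}\rangle_g$ and $\langle\prod_{l=1}^n\sigma^z_l\rangle_g$ for isotropic, translation invariant spin chains that are quadratic in Fermi operators with real couplings. If the dispersion relation has finitely many zeros and changes sign $R\ge1$ times in $(0,\pi)$, the correlators decay like $n^{-R/2}$. Hutchinson, Keating and Mezzadri deduced this from the generalised Fisher--Hartwig theorem. We prove the required case of that theorem directly, from an exact identity for smooth symbols, one perturbation estimate and Cauchy's determinant. The proof gives the oscillating amplitudes, in corrected form, with an error $O(n^{-R/2-1}\log^{5/2}n)$.
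\end{abstract}

At a quantum critical point correlations decay as a power of the distance, and the power is expected to be insensitive to most details of the Hamiltonian. For spin chains that are quadratic in Fermi operators \cite{lsm} this can be proved, because translation invariance makes the correlators Toeplitz determinants. Hutchinson, Keating and Mezzadri \cite{hkm} carried out the computation for the isotropic chains in the $U(N)$ class of \cite{km}. Their main result is that three correlators decay like $n^{-R/2}$, with explicit oscillating amplitudes, where $2R$ is the number of Fermi points. Hutchinson and Jones \cite{hj} later corrected part of the calculation, and Jones and Verresen \cite{jv} extended it to a wider class of chains.

These works rest on the generalised Fisher--Hartwig theorem, which is Basor and Tracy's conjecture \cite{bt} as established by Deift, Its and Krasovsky \cite{dik}. The symbols in question have jumps with parameters $\pm\frac12$, the borderline at which several Fisher--Hartwig representations can contribute to the leading order. The proof in \cite{dik} starts from Ehrhardt's theorem on the case of one representation \cite{ehr}. It adds a Riemann--Hilbert analysis of orthogonal polynomials, with a confluent hypergeometric parametrix at each jump. We know of no earlier proof that covers these symbols for every $R$ without such an analysis.

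The proof given here uses neither ingredient. We smooth the jumps on a scale that is a high power of $1/n$ and express the resulting determinant exactly through an integral operator on a set of radial segments, one for each jump. The coupling between different segments is small in trace norm. The uncoupled operator has the form $I+CC^*$, so its inverse has norm at most one and the coupling can be dropped. What remains is a single jump, whose Toeplitz matrix is a Cauchy matrix.

Several of the steps have a history. The exact identity is that of Geronimo and Case \cite{gc} and Borodin and Okounkov \cite{bo}, extended to nonzero winding number by B\"ottcher and Widom \cite{bow}. The closest method is that of Basor and Widom \cite{baw}, who regularise a singular symbol, apply this identity, pass to the branch cut and compare with an explicitly known determinant. They treat one singularity, in a range of parameters that stops short of our jumps. Our one-segment operator is the one behind the form factor expansion of the diagonal Ising correlation \cite{lm,wf}. Reduction to a single singularity is the principle of the classical localisation theorems \cite{bas}. Accounting for a winding number by a determinant of fixed size goes back to Fisher and Hartwig \cite{fh}, and is also how \cite{dik} obtains the sum over representations. Our contribution is the decoupling estimate of Section~\ref{sec:dec}, in which positivity handles any number of borderline jumps at once.

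Section~\ref{sec:model} describes the chains. Section~\ref{sec:exp} recalls, for completeness, the elementary computation of the exponents $s$, $\nu$ and $z$ in \cite{hkm}. In Section~\ref{sec:corr} we state the determinant asymptotics, deduce the correlators and explain two corrections to the formulae printed in \cite{hkm}. Section~\ref{sec:proof} proves the determinant asymptotics, and the appendix proves the exact identity. Apart from standard facts about determinants and the Barnes function, the only result used without proof in these two parts is the strong Szeg\H{o} theorem for analytic symbols.

\section{The spin chains}
\label{sec:model}

The Hamiltonian on a ring of $M$ sites is
\begin{equation}
\mathcal H=\sum_{j,k=1}^M\Big(A_{jk}b_j^\dagger b_k+\frac\gamma2B_{jk}\big(b_j^\dagger b_k^\dagger-b_jb_k\big)\Big)-2h\sum_{j=1}^Mb_j^\dagger b_j ,
\end{equation}
with $A$ real symmetric and $B$ real antisymmetric. The Fermi operators are related to the spins by $b_l=\frac12(\sigma^x_l-i\sigma^y_l)\prod_{j<l}(-\sigma^z_j)$. We always take the limit $M\to\infty$ first.

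In the symmetry classes of \cite{km} the excitation energies are $|\Lambda(q)|$, where
\begin{equation}
\Lambda(q)=2^{p+1}\big(\Gamma+\Lambda_0(q)\big),\qquad
\Lambda_0(q)=\sum_{k\ge1}\big(a(k)\cos kq+ib(k)\sin kq\big).
\end{equation}
The couplings $a(k)$ and $b(k)$ are real and absolutely summable, $\Gamma=a(0)/2$ plays the role of the field, and $b(k)=0$ when $\gamma=0$. The $U(N)$ class consists of the translation invariant chains, with $A_{jk}-2h\delta_{jk}=a(j-k)$, $\gamma B_{jk}=b(j-k)$ and $p=0$. The other classes have $p=1$ and $\gamma=0$.

\section{Energy gap and critical exponents}
\label{sec:exp}

In this section the couplings have finite range and $\Lambda_0$ is not constant. The exponent $s$ is defined by $\Delta\asymp|\Gamma-\Gamma_c|^s$, where $\Delta=\min_q|\Lambda(q)|$ is the gap. The exponent $z$ is the order to which $\Lambda$ vanishes at the critical momentum $q_c$ when $\Gamma=\Gamma_c$. As in \cite{hkm}, $\nu$ is read off from the scaling relation $\nu=s/z$.

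Suppose that, as $\Gamma\to\Gamma_c$ from a gapped side, the minimum is attained at a fixed $q_c$ with $\Lambda_0(q_c)$ real. This is the situation treated in \cite{hkm}. Then $\Gamma_c=-\Lambda_0(q_c)$ and $\Delta=2^{p+1}|\Gamma-\Gamma_c|$. Hence $s=1$, and $z=1/\nu$ is the order of the zero of $\Lambda_0-\Lambda_0(q_c)$ at $q_c$.

\subsection{The isotropic case}

If $\gamma=0$, the chain is gapped exactly when $-\Gamma$ lies outside the range of the real function $\Lambda_0$. The supposition therefore holds, with $q_c$ a global extremum of $\Lambda_0$, and $z$ is even. We have $z=2$ and $\nu=\frac12$ precisely when $\sum_kk^2a(k)\cos kq_c\ne0$.

\subsection{The anisotropic case}

If $\gamma\ne0$ and the supposition holds, then $z=\nu=1$ precisely when $\Lambda_0'(q_c)\neq0$, as for the Ising chain $\Lambda_0=a(1)e^{iq}$. The condition is needed: $\Lambda_0=2e^{iq}+e^{2iq}$ has $z=2$ at $\Gamma_c=1$.

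From now on the letters $s$, $\nu$ and $z$ no longer denote exponents.

\section{Correlators}
\label{sec:corr}

Consider the $U(N)$ class with $\gamma=0$, and assume that the real even function $\Lambda$ has finitely many zeros in a period. This holds for every chain of finite range with $\Lambda\not\equiv0$. We write $z=e^{i\theta}$ and
\[
g(z)=\frac{\Lambda(\theta)}{|\Lambda(\theta)|},\qquad D_n(f)=\det(f_{j-k})_{j,k=0}^{n-1},
\]
where $f_l$ are the Fourier coefficients of a function $f$ on the unit circle.

The reduction to determinants is that of \cite{lsm}. The ground state fills the modes with $\Lambda<0$, so $\langle b_j^\dagger b_k\rangle_g=\frac12(\delta_{jk}-g_{j-k})$. The operators $b_l^\pm=b_l^\dagger\pm b_l$ therefore satisfy $\langle b_j^-b_k^+\rangle_g=-g_{j-k}$, and $\langle b_j^+b_k^+\rangle_g=\langle b_j^-b_k^-\rangle_g=0$ for $j\ne k$. Since $\sigma^z_l=b_l^-b_l^+$, $\sigma^x_l\sigma^x_{l+1}=b_l^-b_{l+1}^+$ and $\sigma^y_l\sigma^y_{l+1}=b_{l+1}^-b_l^+$, Wick's theorem gives
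\begin{equation}
\begin{gathered}
\Big\langle\prod_{l=1}^n\sigma^z_l\Big\rangle_g=(-1)^nD_n(g),\\
\langle\sigma^x_i\sigma^x_{i+n}\rangle_g=(-1)^nD_n(zg),\qquad
\langle\sigma^y_i\sigma^y_{i+n}\rangle_g=(-1)^nD_n(z^{-1}g).
\end{gathered}
\label{wick}
\end{equation}
The last two determinants are equal by transposition, because $g$ is even in $\theta$.

If $\Lambda$ does not change sign, and in particular if the chain is gapped, then $g=\pm1$ almost everywhere. The first correlator is then $(\mp1)^n$ and the other two vanish.

Otherwise $g$ has jumps, which we build from the function
\[
t(z)=\frac{1-z}{|1-z|}=e^{i(\theta-\pi)/2},\qquad 0<\theta<2\pi .
\]
With $G$ the Barnes function, put
\[
\mathcal G=G(\tfrac12)G(\tfrac32),\qquad \epsilon_n=n^{-1}\log^{5/2}n .
\]
The following case of the generalised Fisher--Hartwig theorem is proved in Section~\ref{sec:proof}.

\begin{theorem}
\label{thm:det}
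Fix distinct points $z_1,\dots,z_L$ on the unit circle, $L\ge1$, and an integer $k$ with $0\le k\le L$. Let $f^\circ(z)=\prod_{r=1}^Lt(z/z_r)$. As $n\to\infty$,
\[
D_n(z^{-k}f^\circ)=(-1)^{nk}\mathcal G^Ln^{-L/4}\bigg(\sum_{|J|=k}\ \prod_{r\in J}z_r^{-n}\prod_{1\le r<s\le L}|z_r-z_s|^{2\beta_r\beta_s}+O(\epsilon_n)\bigg),
\]
where $J\subseteq\{1,\dots,L\}$, and $\beta_r=-\frac12$ for $r\in J$, $\beta_r=\frac12$ for $r\notin J$.
\end{theorem}

Let $\theta_1<\dots<\theta_R$ be the points of $(0,\pi)$ at which $\Lambda$ changes sign. By evenness there is no change of sign at $0$ or $\pi$. Put $\theta_{R+r}=-\theta_r$ and $z_r=e^{i\theta_r}$, and let $\varsigma=\pm1$ be the value of $g$ near $\theta=0$. For $r\le R$, the product $t(z/z_r)t(z/z_{R+r})$ equals $z$ when $|\theta|<\theta_r$ and $-z$ when $\theta_r<|\theta|\le\pi$. Hence
\[
g=\varsigma z^{-R}f^\circ,\qquad L=2R .
\]
Apply Theorem~\ref{thm:det} to \eqref{wick} with $k=R$ and $k=R-1$. Since $\sum_r\beta_r=R-k$ and $\sum_r\beta_r\theta_r=-\sum_{r\in J}\theta_r$, we obtain the correlators.

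\begin{theorem}
\label{thm:corr}
Fix a chain in the $U(N)$ class with $\gamma=0$ such that $\Lambda$ has finitely many zeros in a period and $R\ge1$ changes of sign in $(0,\pi)$. As $n\to\infty$,
\begin{align*}
\Big\langle\prod_{l=1}^n\sigma^z_l\Big\rangle_g&=\varsigma^n(-1)^{n(R+1)}\,\mathcal G^{2R}\,n^{-R/2}\big(S_0(n)+O(\epsilon_n)\big),\\
\langle\sigma^x_i\sigma^x_{i+n}\rangle_g=\langle\sigma^y_i\sigma^y_{i+n}\rangle_g&=\varsigma^n(-1)^{nR}\,\mathcal G^{2R}\,n^{-R/2}\big(S_1(n)+O(\epsilon_n)\big),
\end{align*}
where
\[
S_\alpha(n)=\sum_{\substack{\beta\in\{\pm1/2\}^{2R}\\ \beta_1+\dots+\beta_{2R}=\alpha}}e^{in\sum_r\beta_r\theta_r}\prod_{1\le r<s\le2R}|z_r-z_s|^{2\beta_r\beta_s}.
\]
\end{theorem}

The exponent $R/2$ is exact. Indeed, $S_0$ and $S_1$ have positive coefficients, so Dirichlet's approximation theorem gives $\limsup_n|S_\alpha(n)|=S_\alpha(0)>0$.

Theorem~\ref{thm:corr} is the result (39)--(41) of \cite{hkm}, where $\varsigma=1$ and the string of $\sigma^z$ is to be read as having $n$ sites. The powers of $n$ and the signs agree, but the amplitudes printed there need two corrections, both of which also follow from \cite{dik}; compare \cite{hj}.

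First, the printed constants for $\sigma^x$ and $\sigma^y$ contain the divergent series $\sum_k1/k$. The correct amplitude is $\mathcal G^{2R}S_1(n)$.

Second, the printed sum for $\sigma^z$ consists of the $2^R$ terms of $S_0$ with $\beta_{R+r}=-\beta_r$, whereas all $\binom{2R}{R}$ terms are needed. For example, if $\Lambda=\cos2\theta$ then $g_l=0$ unless $l\equiv2\pmod4$, so $D_n(g)=0$ unless $4$ divides $n$. This agrees with $S_0(n)=1+(-1)^n+2\cos(\pi n/2)$, while the shorter sum omits the term $1$.

\section{Asymptotics of the determinants}
\label{sec:proof}

We now prove Theorem~\ref{thm:det}. Throughout, $n$ is large, $m=n+k$, and implied constants depend only on $z_1,\dots,z_L$.

\subsection{Smoothing the jumps}

Put $\lambda=1-m^{-L-4}$ and, with principal square roots,
\[
\tau(z)=\frac{(1-\lambda z)^{1/2}}{(1-\lambda/z)^{1/2}},\qquad f(z)=\prod_{r=1}^L\tau(z/z_r).
\]
On the circle $\tau=(1-\lambda z)/|1-\lambda z|$. Thus $|\tau-t|$ is at most $2$ and at most $2(1-\lambda)/|1-z|$. Taking the geometric mean of these bounds gives $\|\tau-t\|_{L^1}=O(\sqrt{1-\lambda})$.

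By Heine's identity, an $n\times n$ Toeplitz determinant is the Haar average over $U(n)$ of the product of the values of the symbol at the eigenvalues. The mean density of eigenvalues is uniform. Changing one factor at a time therefore shows that, for two symbols of modulus one, the determinants differ by at most $n$ times the $L^1$ distance between the symbols. Consequently
\begin{equation}
D_n(z^{-k}f)-D_n(z^{-k}f^\circ)=O(m^{-1-L/2}).
\label{smooth}
\end{equation}
The same bound holds for $D_m(\tau)-D_m(t)$ and for $D_{m-1}(z^{-1}\tau)-D_{m-1}(z^{-1}t)$.

\subsection{An exact formula}
\label{sec:exact}

Write $f=f_+f_-$ with $f_+=\prod_r(1-\lambda z/z_r)^{1/2}$, and put $\phi=f_-/f_+$ and $\psi=f_+/f_-$. The identity of \cite{gc,bo,bow}, proved in Appendix~\ref{app}, reads
\begin{equation}
D_n(z^{-k}f)=(-1)^{nk}E\det W .
\label{bo}
\end{equation}
Here $W$ has rows $i=n,n+1,\dots$, columns $j=0,\dots,k-1,m,m+1,\dots$, and entries
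\begin{equation}
W_{ij}=\phi_{i-j}\quad(j<k),\qquad W_{ij}=\delta_{ij}-\sum_{l\ge1}\phi_{i+l}\psi_{-l-j}\quad(j\ge m).
\label{W}
\end{equation}
The factor $E$ is Szeg\H{o}'s constant. Since $(\log f)_{\pm l}=\mp\frac{\lambda^l}{2l}\sum_rz_r^{\mp l}$ for $l\ge1$, it equals
\begin{equation}
E=\exp\sum_{l\ge1}l(\log f)_l(\log f)_{-l}=(1-\lambda^2)^{L/4}\prod_{r<s}|1-\lambda^2z_r/z_s|^{1/2}.
\label{E}
\end{equation}

We have $\psi=1/\phi=\prod_rw(z/z_r)$, where $w(z)=(1-\lambda z)^{1/2}(1-\lambda/z)^{1/2}$. In the unit disc $w$ is analytic off $[0,\lambda]$, with boundary values $w(x\pm i0)=\pm i\omega(x)$, where
\[
\omega(x)=\sqrt{(1-\lambda x)(\lambda-x)/x}.
\]
Put $\chi_r(x)=\prod_{s\ne r}w(xz_r/z_s)$. In the contour integrals for $\psi_{-l}$ and $\phi_{-l}$, collapse the circle onto the segments $[0,\lambda z_r]$. This is legitimate for $l\ge L$, since both functions are $O(|z|^{-L/2})$ at the origin and have at worst inverse square root singularities at the points $\lambda z_r$. As $\phi$ is real on the circle, $\phi_l=\overline{\phi_{-l}}$. We find
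\begin{equation}
\begin{aligned}
\phi_l&=\frac1\pi\sum_r\int_0^\lambda\frac{(x/z_r)^l}{\omega(x)\overline{\chi_r(x)}}\,\frac{dx}x,\\
\psi_{-l}&=-\frac1\pi\sum_s\int_0^\lambda(z_sy)^l\,\omega(y)\chi_s(y)\,\frac{dy}y .
\end{aligned}
\label{cuts}
\end{equation}

Define positive measures on $(0,\lambda)$ by
\[
d\mu(x)=\frac{x^m\,dx}{\pi\omega(x)},\qquad d\nu(y)=\frac{y^m\omega(y)\,dy}\pi ,
\]
and place them on each of the $L$ segments of $\Omega=\{1,\dots,L\}\times(0,\lambda)$. For points $(r,x)$ and $(s,y)$ of $\Omega$ write
\[
\xi=x/z_r,\quad u=z_r^{-m-1}\big/\,\overline{\chi_r(x)},\qquad
\eta=z_sy,\quad v=z_s^{m+1}\chi_s(y).
\]
Then \eqref{cuts} says that $\phi_l=\int_\Omega\xi^{l-m-1}u\,d\mu$ and $\psi_{-l}=-\int_\Omega\eta^{l-m-1}v\,d\nu$. Summing the geometric series in \eqref{W} gives $W_{ij}=\delta_{ij}+X_iY_j$, where the functionals $X_i$ and the vectors $Y_j\in L^2(\Omega,\mu)$ are
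\[
X_ih=\int_\Omega\xi^{i-m}u\,h\,d\mu,\qquad
Y_j=\begin{cases}\xi^{-j-1},&j<k,\\[4pt] \displaystyle\int_\Omega\frac{\eta^{j-m}v}{1-\xi\eta}\,d\nu,&j\ge m.\end{cases}
\]

Let $X'$ and $Y'$ collect the first $k$ functionals and vectors, and let $X''$ and $Y''$ collect the rest. These are Hilbert--Schmidt operators, because $|\xi|,|\eta|\le\lambda<1$, and
\[
W=\begin{pmatrix}X'Y'&X'Y''\\X''Y'&I+X''Y''\end{pmatrix}.
\]
A second geometric series gives $Y''X''=V_1V_2$, where $V_1:L^2(\Omega,\nu)\to L^2(\Omega,\mu)$ and $V_2:L^2(\Omega,\mu)\to L^2(\Omega,\nu)$ have the kernels
\[
\frac1{1-\xi\eta}\qquad\text{and}\qquad\frac{uv}{1-\xi\eta}
\]
respectively. Take the Schur complement of the lower right block of $W$, using
\[
\det(I+X''Y'')=\det(I+Y''X''),\quad I-Y''(I+X''Y'')^{-1}X''=(I+Y''X'')^{-1}.
\]
Provided that $I+V_1V_2$ is invertible, we obtain
\begin{equation}
\begin{gathered}
D_n(z^{-k}f)=(-1)^{nk}E\,\det(I+V_1V_2)\,\det(F_{ij})_{i,j=0}^{k-1},\\
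F_{ij}=\int_\Omega\xi^{i-k}u\;\big[(I+V_1V_2)^{-1}\xi^{-j-1}\big]\,d\mu .
\end{gathered}
\label{exact}
\end{equation}
For $k=0$ the last determinant is $1$.

\subsection{Decoupling the jumps}
\label{sec:dec}

Let $C:L^2(\nu)\to L^2(\mu)$ be the operator on one segment with kernel $1/(1-xy)$, and let $\mathbf C$ be the direct sum of $L$ copies of $C$. We compare $V_1$ with $\mathbf C$ and $V_2$ with $\mathbf C^*$.

The function
\[
x^{(L-1)/2}\chi_r(x)=\prod_{s\ne r}(1-\lambda xz_r/z_s)^{1/2}(x-\lambda z_s/z_r)^{1/2}
\]
is smooth and has no zeros on the compact set $0\le x\le1$, $\frac12\le\lambda\le1$. Hence
\begin{equation}
\chi_r(x)^{\pm1}=\rho_r^{\pm1}+O\big((1-x)x^{-L}\big),\qquad \rho_r=\chi_r(1)=\prod_{s\ne r}|1-\lambda z_r/z_s| ,
\label{chi}
\end{equation}
and $\rho_r^{\pm1}=O(1)$. If $r=s$, then $\xi\eta=xy$ and $uv=1+O((1-xy)(xy)^{-L})$. If $r\ne s$, then $1-\xi\eta$ is bounded away from zero and $uv=O((xy)^{-L})$. In both cases the kernels of $V_1-\mathbf C$ and $V_2-\mathbf C^*$ are $O((xy)^{-L})$.

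To integrate this bound we use
\[
(1-x)(\lambda-x)\le(1-\lambda x)(\lambda-x)=\lambda(1-x)^2-x(1-\lambda)^2\le(1-x)^2,
\]
which gives
\begin{equation}
\int_0^\lambda\frac{dx}{\omega(x)}\le2+\log\frac1{1-\lambda}=O(\log m),\qquad \omega(y)\le\frac{1-y}{\sqrt y}.
\label{omega}
\end{equation}
It follows that
\[
\int x^{-2L}d\mu=O(\log m),\quad\int y^{-2L}d\nu=O(m^{-2}),\quad\int\frac{d\nu}{(1-y)^2}=O(\log m).
\]
In Hilbert--Schmidt norm, therefore,
\[
\|V_1-\mathbf C\|_2+\|V_2-\mathbf C^*\|_2=O(m^{-1}\log^{1/2}m),\qquad\|\mathbf C\|_2=O(\log m),
\]
where the second bound uses $1-xy\ge1-y$. Thus, in trace norm,
\begin{equation}
\|V_1V_2-\mathbf C\mathbf C^*\|_1=O(m^{-1}\log^{3/2}m).
\label{key}
\end{equation}
Since $\mathbf C\mathbf C^*\ge0$, we have $\|(I+\mathbf C\mathbf C^*)^{-1}\|\le1$. So $I+V_1V_2=(I+\mathbf C\mathbf C^*)(I+Z)$, where $\|Z\|_1$ obeys the bound in \eqref{key}. In particular $I+V_1V_2$ is invertible for large $n$, and
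\begin{align}
\det(I+V_1V_2)&=\det(I+CC^*)^L\,\big(1+O(\epsilon_n)\big),\label{detdec}\\
\big\|(I+V_1V_2)^{-1}-(I+\mathbf C\mathbf C^*)^{-1}\big\|&=O(m^{-1}\log^{3/2}m).\label{invdec}
\end{align}

We turn to $F_{ij}$. By \eqref{chi} and $k\le L$, on the $r$th segment
\begin{align*}
\xi^{i-k}u&=\rho_r^{-1}z_r^{-n-i-1}+O\big((1-x)x^{-2L}\big),\\
\xi^{-j-1}&=z_r^{j+1}+O\big((1-x)x^{-2L}\big).
\end{align*}
By \eqref{omega}, the constant terms have norm $O(\log^{1/2}m)$ in $L^2(\mu)$. The remainders have norm $O(m^{-1}\log^{1/2}m)$, because $(1-x)^2x^{m-4L}=O(m^{-2})$ on $[0,1]$. Together with \eqref{invdec}, this gives
\begin{equation}
F_{ij}=\kappa\sum_{r=1}^L\rho_r^{-1}z_r^{-n-i+j}+O(\epsilon_n),\qquad
\kappa=\int_0^\lambda\big[(I+CC^*)^{-1}1\big]\,d\mu .
\label{F}
\end{equation}

\subsection{One jump}

The two unknown numbers $\det(I+CC^*)$ and $\kappa$ depend only on $m$ and $\lambda$, so we can find them from a single jump. The Fourier coefficients of $t$ are $t_l=1/(\pi(\frac12-l))$. As for the critical Ising model \cite{mw}, Cauchy's determinant and Stirling's formula for $G$ give
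\begin{equation}
\begin{aligned}
D_m(t)&=\prod_{l=0}^{m-1}\frac{(l!)^2}{\Gamma(l+\frac12)\Gamma(l+\frac32)}
=\frac{\mathcal G\,G(m+1)^2}{G(m+\frac12)G(m+\frac32)}\\
&=\mathcal G\,m^{-1/4}\big(1+O(m^{-1})\big),
\end{aligned}
\label{cauchy}
\end{equation}
where $\Gamma$ now denotes Euler's function. Also $z^{-1}t(z)=-t(1/z)$, so
\begin{equation}
D_{m-1}(z^{-1}t)=(-1)^{m-1}D_{m-1}(t).
\label{reflect}
\end{equation}

Sections~\ref{sec:exact} and~\ref{sec:dec} used only that $\frac12\le\lambda<1$ and $\log\frac1{1-\lambda}=O(\log m)$. They therefore apply, with the same $m$ and $\lambda$, to the symbol $\tau$, for which $V_1=C$ and $V_2=C^*$ exactly. Taking the shift to be $0$ and then $1$ in \eqref{exact} and \eqref{F}, we get
\begin{align*}
D_m(\tau)&=(1-\lambda^2)^{1/4}\det(I+CC^*),\\
D_{m-1}(z^{-1}\tau)&=(-1)^{m-1}D_m(\tau)\big(\kappa+O(\epsilon_n)\big).
\end{align*}
Replace $\tau$ by $t$, at the cost stated after \eqref{smooth}, and use \eqref{cauchy} and \eqref{reflect}. The result is
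\begin{equation}
(1-\lambda^2)^{1/4}\det(I+CC^*)=\mathcal G\,n^{-1/4}\big(1+O(n^{-1})\big),\qquad\kappa=1+O(\epsilon_n).
\label{calib}
\end{equation}

\subsection{The sum over representations}

By \eqref{E}, \eqref{detdec} and \eqref{calib},
\begin{equation}
E\det(I+V_1V_2)=\mathcal G^Ln^{-L/4}\prod_{r<s}|z_r-z_s|^{1/2}\,\big(1+O(\epsilon_n)\big).
\label{first}
\end{equation}
By \eqref{F} and \eqref{calib}, the Cauchy--Binet formula and Vandermonde's determinant give
\begin{equation}
\begin{aligned}
\det F&=\sum_{|J|=k}\ \prod_{r\in J}\rho_r^{-1}z_r^{-n}\prod_{\substack{r<s\\ r,s\in J}}|z_r-z_s|^2+O(\epsilon_n)\\
&=\sum_{|J|=k}\ \prod_{r\in J}z_r^{-n}\prod_{r\in J,\ s\notin J}|z_r-z_s|^{-1}+O(\epsilon_n),
\end{aligned}
\label{second}
\end{equation}
since $\rho_r=\prod_{s\ne r}|z_r-z_s|+O(1-\lambda)$. In the product of \eqref{first} and \eqref{second}, the exponent of $|z_r-z_s|$ is $-\frac12$ if exactly one of $r,s$ lies in $J$, and $\frac12$ otherwise. It is thus $2\beta_r\beta_s$. Substituting in \eqref{exact} and using \eqref{smooth} proves Theorem~\ref{thm:det}, and with it Theorem~\ref{thm:corr}. \qed

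\medskip

The proof shows where each part of the answer comes from. Every Fermi point contributes one copy of the critical Ising determinant \eqref{cauchy}, and hence one factor $n^{-1/4}$, whatever the couplings are. This accounts for the exponent $R/2$ common to the three correlators. The positions of the Fermi points enter the leading term only through Szeg\H{o}'s constant and the finite matrix $F$, and the oscillating sum is the expansion of $\det F$.

\begin{appendices}
\section{The identity for smooth symbols}
\label{app}

We prove \eqref{bo} by Jacobi's theorem on complementary minors, adapting \cite{bow}. Let $T(\cdot)$ denote a Toeplitz operator on $\ell^2(\{0,1,\dots\})$. Let $P$ be the projection onto the first $k$ coordinates, $Q=I-P$ and $S=T(z^{-k})$.

The operators $T(f_+^{\pm1})$ are lower triangular and $T(f_-^{\pm1})$ are upper triangular, all with unit diagonal. We have $T(\phi)=T(f_-)T(f_+^{-1})$ and $T(\psi)=T(f_-^{-1})T(f_+)$, so
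\[
T(\phi)^{-1}=T(f_+)T(f_-^{-1}),\qquad T(\psi)^{-1}=T(f_+^{-1})T(f_-).
\]
Since $\phi\psi=1$, we also have $T(\phi)T(\psi)=I-K$ with $K_{ij}=\sum_{l\ge1}\phi_{i+l}\psi_{-l-j}$. These entries decay geometrically, so $K$ is of trace class. Put
\[
\widetilde W=T(\phi)\big(P+T(\psi)Q\big)=(I-K)\big(T(\psi)^{-1}P+Q\big).
\]
The matrix $W$ of \eqref{W} is $\widetilde W$ with the rows $0,\dots,n-1$ and the columns $k,\dots,m-1$ deleted. By triangularity the leading $k\times k$ minor of $T(\psi)^{-1}$ is $1$. Hence $\det\widetilde W=\det(I-K)\ne0$.

From $SP=0$ and $ST(\psi)Q=T(\psi)S$ we get $ST(\phi)^{-1}\widetilde W=T(\psi)S$, that is,
\[
S\widetilde W^{-1}=T(\psi)^{-1}S\,T(\phi)^{-1}=T(f_+^{-1})\,T(z^{-k}f)\,T(f_-^{-1}).
\]
By triangularity again, the leading $n\times n$ minor on the right is $D_n(z^{-k}f)$. On the left it is the minor of $\widetilde W^{-1}$ in the rows $k,\dots,m-1$ and the columns $0,\dots,n-1$. Jacobi's theorem extends by truncation to invertible trace class perturbations of the identity, and gives
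\[
D_n(z^{-k}f)=(-1)^{nk}\frac{\det W}{\det(I-K)} .
\]
To identify the denominator, keep $f$ fixed, take $k=0$ and let $n\to\infty$. Then $\det W\to1$. The strong Szeg\H{o} theorem (see \cite[Theorem 1.2]{bow}) states that if $\log f$ is analytic near the unit circle and has mean zero, then $D_n(f)\to\exp\sum_{l\ge1}l(\log f)_l(\log f)_{-l}$. Hence $1/\det(I-K)=E$, which proves \eqref{bo}. \qed
\end{appendices}

\end{document}
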